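# A SHORT PROOF OF KIM'S CONVERGENCE THEOREMS FOR $\lambda$-FIRMLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of Kim (2000) on Ishikawa-type iterates of two $\lambda$-firmly nonexpansive mappings with a common fixed point. The domain is a finite union of closed convex sets in a uniformly convex Banach space, invariant under the iteration. Convergence is weak under Opial's condition, or under Fréchet differentiability of the norm together with demiclosedness. It is strong under a compactness assumption. The outer coefficients obey Kim's bounds, while the inner coefficients may be arbitrary in $[0,1]$.

*Keywords and phrases.* Firmly nonexpansive mapping, Ishikawa iteration, nonconvex domain, weak convergence.

*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 46B20.

## 1. Introduction

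Let $C$ be a subset of a real Banach space $E$, and let $0<\lambda<1$. A mapping $T:C\to C$ is *$\lambda$-firmly nonexpansive* when
$$\|Tx-Ty\|\le\|(1-\lambda)(x-y)+\lambda(Tx-Ty)\|\qquad(x,y\in C).\tag{1.1}$$
The triangle inequality then gives $\|Tx-Ty\|\le\|x-y\|$, so $T$ is nonexpansive. Given two such mappings $T,S$ and a point $x_1\in C$, put
$$y_n=\beta_nTx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nTy_n+(1-\alpha_n)Sx_n.\tag{1.2}$$
When $S$ is the identity $I$, which also satisfies (1.1), this is the scheme of Ishikawa [6].

Smarzewski [13] showed that $T$ has a fixed point if $E$ is uniformly convex and $C$ is a finite union of nonempty bounded closed convex sets; see [1] for a geodesic version. Improving work of Sharma and Sahu, Kim [8] studied (1.2) on finite unions of closed convex sets that are invariant under the iteration. His main result [8, Theorems 3.4 and 3.5] concerns mappings with a common fixed point in a uniformly convex space, with coefficients bounded away from $0$ and $1$. It says that $\{x_n\}$ and $\{y_n\}$ converge weakly to the same common fixed point if $E$ satisfies Opial's condition, or if the norm is Fréchet differentiable and $I-T$, $I-S$ are demiclosed at zero.

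Kim applies a lemma of Schu [12] to each of the two averages in (1.2), with a limiting argument in between. For $S=I$ he repeats the analysis in two ranges of coefficients and invokes Smarzewski's theorem. For the Fréchet case he refers to a proof of Takahashi and Kim [14]. Arguments of that kind are designed for convex domains: they evaluate the mappings on segments joining iterates to fixed points, and here such segments may leave $C$.

In this paper we derive Kim's convergence theorems from the definition of uniform convexity and textbook facts about weak convergence. First, a single estimate, (3.3), gives asymptotic regularity in all his ranges of coefficients, and indeed for arbitrary $\beta_n\in[0,1]$. Next, we settle the Fréchet case by comparing two subsequences that lie in the same convex part of $C$. This needs no auxiliary theorem on convergence of $\langle x_n,J(p-q)\rangle$, where $J$ is the duality mapping. Finally, we obtain the results for $S=I$ and the strong convergence theorem without Smarzewski's theorem or Mazur's compactness theorem.

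Several ingredients are classical, and we reprove them. Lemma 3.1 is a form of Schu's lemma with a constant coefficient. Lemma 3.2 and the orbit argument in Theorem 3.6 are those of Bruck and Reich [5]; for a related approach to the Ishikawa scheme, see [7]. The last step of Theorem 3.4 is Opial's [9]. The idea of following a point of a segment through the iteration is due to Reich [11] and Bruck [4]. The fact that a bounded sequence with vanishing steps has a connected cluster set, which we need only on the real line, goes back to Ostrowski [10]; it is applied to Fejér monotone sequences in [2]. Our contribution is the estimate (3.3), the reduction to one convex part, and the resulting short proof.

## 2. Preliminaries

From now on $E$ is a real uniformly convex Banach space. Thus for every $\varepsilon>0$ there is $\delta>0$ such that $\|u+v\|\le2(1-\delta)$ whenever $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. As $E$ is reflexive, every bounded sequence has a weak cluster point, and it converges weakly if it has only one.

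The set $C$ is a union of finitely many nonempty closed convex sets, called its *pieces*. In particular, $C$ is weakly closed. The mappings $T,S:C\to C$ are $\lambda$-firmly nonexpansive, and $F$ is the set of their common fixed points. We use two conditions on the scheme (1.2).

**(A)** We have $0\le\beta_n\le1$ and $0<a\le\alpha_n\le1$ for all $n$. If $S\ne I$, then also $\alpha_n\le b<1$ for all $n$.

**(B)** For all $n$ and all $x\in C$, the set $C$ contains both $\beta_nTx+(1-\beta_n)x$ and
$$W_nx:=\alpha_nT\big(\beta_nTx+(1-\beta_n)x\big)+(1-\alpha_n)Sx.$$

Condition (A) covers every range of coefficients used in [8]. Condition (B) is automatic for convex $C$. It also follows from Kim's hypothesis that $tT(sTx+(1-s)x)+(1-t)Sx$ is defined and lies in $C$ for all $x\in C$ and $s,t\in(0,1)$, since the endpoint values of $s,t$ are reached by continuity. Under (B), each $W_n:C\to C$ is nonexpansive and fixes $F$ pointwise, and $x_{n+1}=W_nx_n$.

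We call $I-T$ *demiclosed at zero* if $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$. *Opial's condition* says that $u_n\rightharpoonup u$ implies
$$\limsup_n\|u_n-u\|<\limsup_n\|u_n-v\|\qquad(v\ne u).$$
It implies that $I-T$, and likewise $I-S$, is demiclosed at zero. Indeed, $u_n-Tu_n\to0$ gives $\limsup_n\|u_n-Tu\|\le\limsup_n\|u_n-u\|$, which forces $Tu=u$.

The norm is *Fréchet differentiable* if for each $x\ne0$ there is $j\in E^*$ such that
$$\|x+h\|=\|x\|+\langle h,j\rangle+o(\|h\|)\qquad(h\to0).\tag{2.1}$$
Taking $h$ to be a multiple of $x$ shows that $\langle x,j\rangle=\|x\|$.

## 3. Convergence theorems

Apart from reflexivity, uniform convexity enters only through the first lemma.

**Lemma 3.1** (cf. [12]). *Let $0<t<1$ and $\|u_n\|,\|v_n\|\le r_n\le R$. If $r_n-\|tu_n+(1-t)v_n\|\to0$, then $u_n-v_n\to0$.*

**Proof.** We may assume $R>0$ and, by symmetry, $t\le1/2$. Given $\varepsilon>0$, take the $\delta$ belonging to $\varepsilon/R$. If $\|u_n-v_n\|\ge\varepsilon$, then $r_n\ge\varepsilon/2$ and
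$$\|tu_n+(1-t)v_n\|\le t\|u_n+v_n\|+(1-2t)\|v_n\|\le r_n-2t\delta r_n\le r_n-t\delta\varepsilon.$$
This can happen for only finitely many $n$. $\square$

**Lemma 3.2** (cf. [5]). *Let $u_n,v_n\in C$ with $\{u_n-v_n\}$ bounded. If $\|u_n-v_n\|-\|Tu_n-Tv_n\|\to0$, then $(u_n-v_n)-(Tu_n-Tv_n)\to0$. The same holds for $S$.*

**Proof.** Apply Lemma 3.1 to the vectors $Tu_n-Tv_n$ and $u_n-v_n$, with $t=\lambda$ and $r_n=\|u_n-v_n\|$. By (1.1), the norm of their convex combination lies between $\|Tu_n-Tv_n\|$ and $r_n$. $\square$

The next lemma contains all that we need about the coefficients.

**Lemma 3.3.** *Assume (A), (B) and $F\ne\emptyset$. Then $\|x_n-w\|$ is nonincreasing for every $w\in F$, and the sequences $x_n-Tx_n$, $x_n-Sx_n$, $x_n-y_n$ and $x_{n+1}-x_n$ tend to zero in norm.*

**Proof.** Fix $w\in F$, write $d(x)=\|x-w\|$, and put
$$\tau_n=d(x_n)-d(Tx_n),\qquad\sigma_n=d(x_n)-d(Sx_n),\qquad\eta_n=d(x_n)-d(Ty_n).$$
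Clearly $\tau_n,\sigma_n\ge0$. Since $d$ is convex, $d(Ty_n)\le d(y_n)\le d(x_n)-\beta_n\tau_n$. Therefore
$$0\le\beta_n\tau_n\le\eta_n.\tag{3.1}$$
Convexity also gives
$$d(x_{n+1})\le d(x_n)-\alpha_n\eta_n-(1-\alpha_n)\sigma_n.\tag{3.2}$$
So $d(x_n)$ is nonincreasing, and (A) yields $\eta_n\to0$ and $\sigma_n\to0$. (If $S=I$, then $\sigma_n=0$.)

With $R=d(x_1)$ we have $\tau_n-\eta_n\le\|Ty_n-Tx_n\|\le\beta_n\|Tx_n-x_n\|\le2R\beta_n$. Multiplying by $\tau_n\in[0,R]$ and using (3.1), we get
$$\tau_n^2\le\tau_n\eta_n+2R\beta_n\tau_n\le3R\,\eta_n.\tag{3.3}$$
Hence $\tau_n\to0$. Lemma 3.2, with $u_n=x_n$ and $v_n=w$, now shows that $x_n-Tx_n\to0$ and $x_n-Sx_n\to0$. Finally, $\|x_n-y_n\|\le\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|\le2\|x_n-Tx_n\|+\|x_n-Sx_n\|$. $\square$

The next two theorems contain Theorems 3.4 and 3.5 of [8].

**Theorem 3.4.** *Assume (A), (B) and $F\ne\emptyset$, and let $E$ satisfy Opial's condition. Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $F$.*

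**Proof.** By Lemma 3.3 and demiclosedness, $\{x_n\}$ is bounded and its weak cluster points lie in $F$. If $p\ne q$ were two of them, Opial's condition along the two subsequences would give
$$\lim_n\|x_n-p\|<\lim_n\|x_n-q\|<\lim_n\|x_n-p\|.$$
So $\{x_n\}$ converges weakly to a point of $F$. Since $x_n-y_n\to0$, the sequence $\{y_n\}$ has the same weak limit. $\square$

**Theorem 3.5.** *Assume (A), (B) and $F\ne\emptyset$. Let the norm of $E$ be Fréchet differentiable, and let $I-T$ and $I-S$ be demiclosed at zero. Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $F$.*

**Proof.** As before, all weak cluster points of $\{x_n\}$ lie in $F$, and it suffices to show that there is only one. Suppose there are two, and choose $f\in E^*$ separating them. The real sequence $f(x_n)$ has steps tending to zero, so every number between its lower and upper limits is a subsequential limit. On passing to a further subsequence, each of these infinitely many numbers is the value of $f$ at the weak limit of a subsequence of $\{x_n\}$ lying in a single piece. There are only finitely many pieces. Hence one piece $K$ contains subsequences
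$$x_{n_i}\rightharpoonup q,\qquad x_{m_i}\rightharpoonup p,\qquad p\ne q.$$
Then $p\in K$, and after thinning the second subsequence we may assume $m_i>n_i$.

The mapping $U_i=W_{m_i-1}\cdots W_{n_i}$ is nonexpansive, fixes $p$ and $q$, and sends $x_{n_i}$ to $x_{m_i}$. Fix $t\in(0,1)$ and put $v_i=p+t(x_{n_i}-p)\in K$. By nonexpansiveness, the vectors
$$g_i=\frac{U_iv_i-p}{t},\qquad h_i=\frac{x_{m_i}-U_iv_i}{1-t}$$
have norm at most $r_i=\|x_{n_i}-p\|$. Moreover $tg_i+(1-t)h_i=x_{m_i}-p$, and $r_i-\|x_{m_i}-p\|\to0$ because $\|x_n-p\|$ converges. Lemma 3.1 gives $g_i-h_i\to0$, and so
$$g_i=(x_{m_i}-p)+(1-t)(g_i-h_i)\rightharpoonup0.$$
In other words, $U_iv_i\rightharpoonup p$. Weak lower semicontinuity of the norm now yields
$$\|p-q\|\le\liminf_i\|U_iv_i-q\|\le\liminf_i\|v_i-q\|=\liminf_i\|p-q+t(x_{n_i}-p)\|.\tag{3.4}$$

Apply (2.1) at $x=p-q$. The vectors $x_{n_i}-p$ are bounded, so the remainder is $o(t)$ uniformly in $i$. Also $\langle x_{n_i}-p,j\rangle\to\langle q-p,j\rangle=-\|p-q\|$. Thus (3.4) gives
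$$\|p-q\|\le(1-t)\|p-q\|+o(t)\qquad(t\downarrow0),$$
which is impossible since $p\ne q$. $\square$

For a single mapping on a bounded domain, a fixed point need not be assumed. The next result contains Theorem 3.6 of [8].

**Theorem 3.6.** *Assume (A) and (B) with $S=I$. Let $C$ be bounded, and let $E$ satisfy Opial's condition. Then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** Put $z_n=T^nx_1$ and $e_n=z_{n+1}-z_n$. The norms $\|e_n\|$ are nonincreasing, with limit $\rho$, say. Lemma 3.2, with $u_n=z_{n+1}$ and $v_n=z_n$, gives $e_n-e_{n+1}\to0$. Hence $z_{n+k}-z_n-ke_n\to0$ for each fixed $k$, and so $k\rho\le\operatorname{diam}\{z_n:n\ge1\}<\infty$ for every $k$. Therefore $\rho=0$, that is,
$$z_n-Tz_n\to0.\tag{3.5}$$
By demiclosedness, any weak cluster point of $\{z_n\}$ is fixed by $T$. Thus $F\neq\emptyset$, and Theorem 3.4 applies. $\square$

We turn to strong convergence. The following contains Theorem 3.9 of [8], where the pieces are nested and $C$ is therefore convex.

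**Theorem 3.7.** *Assume (A) and (B), and let $T(C)$ lie in a compact subset of $C$. Suppose that $S=I$ or $F\ne\emptyset$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $F$.*

**Proof.** The proof of (3.5) used only that the orbit $\{z_n\}$ is bounded. Here the orbit has a strong cluster point, which is therefore fixed by $T$. So $F\neq\emptyset$ in both cases.

A subsequence of $\{Tx_n\}$ converges to some $p\in C$. By Lemma 3.3, the corresponding subsequence of $\{x_n\}$ converges to $p$ too, and $p\in F$ by continuity. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$. Hence also $y_n\to p$. $\square$

**Remark 3.8.** The demiclosedness hypothesis in Theorem 3.5, which we kept from [8], always holds. Browder [3] proved that $I-U$ is demiclosed whenever $U:K\to E$ is nonexpansive and $K$ is a bounded closed convex subset of a uniformly convex space. Every weakly convergent sequence in $C$ has a subsequence in such a subset of one piece. None of the proofs above uses this fact.

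**Remark 3.9.** The freedom in $\beta_n$ depends on (1.1). On the real line, the nonexpansive mapping $T=-I$, with $S=I$ and $\beta_n=1$, makes $\{x_n\}$ constant. The bounds on $\alpha_n$ in (A) cannot simply be omitted. For $x_1\ne0$, the iterates fail to approach $F=\{0\}$ if $T=I$, $S=0$ and $\alpha_n=1$, or if $T=0$, $S=I$ and $\alpha_n=2^{-n}$.
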